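# What the Edge of Stability Buys in Rank-1 Linear Models for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with learning rate $\eta$ often spends most of training at the Edge of Stability, where the sharpness stays near $2/\eta$ and the iterates oscillate. We ask whether this phase makes learning faster in the model of Kapoor & Ge (2026): a two-layer rank-1 linear classifier trained with logistic loss on two datapoints of small margin $\gamma$. At a small constant learning rate, it does not. For most initializations, we prove that the phase lasts $\Omega(\gamma^{-2})$ steps and that the loss follows an explicit limiting curve that depends on neither the learning rate nor the initialization. Schedules that satisfy the descent lemma also need $\Omega(\gamma^{-2})$ steps. However, oscillating first and then lowering the learning rate reaches any fixed loss in $O(\gamma^{-3/2})$ steps. This order is optimal among runs whose learning rate, loss and normalized sharpness stay bounded.

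## 1 Introduction

Neural networks are commonly trained with a learning rate that is first held high and later cut. Classical theory says little about the first stage, because its basic tool is the descent lemma:

**Lemma 1.1.** *Let $\theta^+=\theta-\eta\nabla L(\theta)$. If $\lambda_{\max}(\nabla^2L)\le\Lambda$ on the segment from $\theta$ to $\theta^+$, then*
$$L(\theta^+)\le L(\theta)-\eta\left(1-\tfrac{\eta\Lambda}{2}\right)\|\nabla L(\theta)\|^2 .$$

Cohen et al. (2021) observed that training typically leaves the range in which this bound is useful. The top Hessian eigenvalue, or sharpness, first rises (Progressive Sharpening) and then stays near $2/\eta$ (Edge of Stability).

Kapoor & Ge (2026) found a very small classification problem with this behavior: a rank-1 linear network on two nearly parallel datapoints with opposite labels. They explain the oscillation through a limit in which the margin is zero and the max-margin component of the weights is frozen. We keep the margin $\gamma$ positive and ask a different question. *Does the time spent oscillating make the model learn any faster?*

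### 1.1 Our Contributions

We count the steps needed to reach a fixed loss as $\gamma\to0$, starting from an initialization that does not depend on $\gamma$.

| Training rule | Number of steps | Result |
|---|---|---|
| Any stable schedule | $\Omega(\gamma^{-2})$ | Theorem 4.4(a) |
| Any constant rate $\eta\le\eta_0$ | $\Omega(\gamma^{-2})$ | Corollary 4.1.1 |
| Small fixed $\eta$, target loss above $\ell_*\approx0.81$ | $(\tau+o(1))\gamma^{-2}$, with $\tau$ independent of $\eta$ | Theorem 4.2 |
| Rate $\eta$, then rate $\gamma$ | $O(\gamma^{-3/2}\sqrt{\log(1/\gamma)})$ | Theorem 4.3(a) |
| Best tame schedule | $\Theta(\gamma^{-3/2})$ | Theorems 4.3(b), 4.4(b) |

Stable and tame runs are defined in Section 3.2. Neither oscillation nor a stable schedule improves on the exponent $2$ alone, but one followed by the other does.

The main technical step is a proof of Edge of Stability at positive margin (Theorem 4.1). It follows noiseless gradient descent from far below the stability threshold, through Progressive Sharpening and a large overshoot, into a long phase with sharpness close to $2/\eta$.

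## 2 Related Work

We begin with general loss functions. Damian et al. (2023) explain the Edge of Stability by a feedback from the oscillation to the sharpness. Cohen et al. (2025) and Berthier (2026) derive averaged flows for this regime. The same feedback drives our model, where we control it from initialization without assumptions on the trajectory. Wen et al. (2024) explain the benefit of holding and then decaying the learning rate through a river valley landscape, in which a larger rate moves faster along the river and decay removes noise-induced loss. Altschuler & Parrilo (2023) accelerate smooth convex optimization with occasional long steps. Our speedup uses neither noise nor isolated long steps.

We turn next to particular models. Ahn et al. (2023) analyze the Edge of Stability for losses $\ell(xy)$. Song & Yun (2023) and Gan (2026) show that trajectories follow a period-two bifurcation diagram, and our limiting curve is a diagram of this kind. Insensitivity to the learning rate is familiar for scale-invariant networks (Arora et al., 2018), although our model is not scale-invariant. Gradient flow conserves differences of squared layer norms (Du et al., 2018), and large steps can reduce these differences (Wang et al., 2022). In our setting large steps increase the imbalance, which is the source of the speedup.

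For logistic loss, large steps are well understood for linear predictors (Wu et al., 2023; 2024; Crawshaw & Liu, 2026; Wen et al., 2026; Tarmoun et al., 2026). Tyurin (2025) proves a dimension-dependent speedup on two datapoints for a perceptron-type limit of a convolutional model.

The closest work is Kapoor & Ge (2026). The model, its three-dimensional reduction and the fixed point of the frozen system are theirs. They prove that this fixed point undergoes a Neimark–Sacker bifurcation in a window with $\eta\in[0.2,0.3]$, and they leave the positive-margin case open. We treat positive margin for small $\eta$ and obtain step counts.

## 3 Preliminaries and Notation

This section fixes the model, the classes of schedules and the data. It then describes the curve that appears in our limit theorem.

### 3.1 Two-Layer Rank-1 Linear Model

The predictor is $f(\mathbf x)=q^Tu\,v^T\mathbf x$ and the loss is $L=\sum_i\log(1+e^{-y_if(\mathbf x_i)})$. We run gradient descent on $\theta=(q,u,v)$ with learning rates $\eta_t>0$. Following Kapoor & Ge, we take $u_0=q_0$, so that $u_t=q_t$ for all $t$ by symmetry. For any quantity $Z$, we write $Z^+$ for its value one step later and $\Delta Z=Z^+-Z$.

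### 3.2 Definitions

**Definition 1** (Sharpness and Hitting Time). The sharpness is $\lambda_t=\lambda_{\max}(\nabla^2L(\theta_t))$. For $0<\ell<2\log2$, let $T_\ell$ be the first $t$ with $L_t\le\ell$.

**Definition 2** (Stable Run). A run is $\kappa$-stable, for $\kappa>0$, if for all $t<T_\ell$ we have $\eta_t\le1$ and $\eta_t\lambda_{\max}(\nabla^2L)\le2-\kappa$ on the segment from $\theta_t$ to $\theta_{t+1}$.

**Definition 3** (Tame Run). A run is $B$-tame if for all $t<T_\ell$ we have $\eta_t\le1$, $L_t\le B$ and $\eta_t\lambda_t\le B$.

Measuring stability along the segment follows Arora et al. (2022). Tame runs may oscillate and may exceed the stability threshold by a constant factor. In both classes, the rates may be chosen adaptively.

### 3.3 Data Setup

Let $e_1,e_2$ be orthonormal and let $\beta=\sqrt{1-\gamma^2}$. The data are $\mathbf x_1=\beta e_1+\gamma e_2$ with label $1$ and $\mathbf x_2=\beta e_1-\gamma e_2$ with label $-1$. Put
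$$a=\|q\|^2,\qquad w=v^Te_1,\qquad z=v^Te_2,\qquad X=\gamma az,\qquad Y=\beta aw .$$
The variables $m_t$ and $c_t$ of Kapoor & Ge are $2\gamma z_t$ and $2\beta w_t$. The two signed outputs are $X\pm Y$. With $D=\cosh X+\cosh Y$, we have
$$L=\log(2D)-X,\qquad p:=-L_X=1-\frac{\sinh X}{D},\qquad g:=L_Y=\frac{\sinh Y}{D}.$$
The loss has a positive definite Hessian in $(X,Y)$. For $X\ge0$,
$$L\ge2\log2-X,\qquad L\ge|Y|-X,\qquad \frac2{1+e^X}\le p\le1,\qquad 0<\frac gY\le\frac12, \tag{1}$$
where $g/Y$ is extended continuously to $Y=0$. One step of size $\eta$ is
$$a^+=a(1+\eta h)^2,\qquad w^+=w-\eta\beta ag=(1-s)w,\qquad z^+=z+\eta\gamma ap, \tag{2}$$
where $h=\gamma zp-\beta wg$ and $s=\eta\beta^2a^2g/Y$.

**Initialization.** We fix $w_0\ne0$, $z_0>0$ and a compact interval $I\subset(w_0^2,\infty)$, and take $a_0\in I$. Unless stated otherwise, the positive constants $c,K$ depend only on $(I,w_0,z_0)$ and may change from line to line. We write $F\asymp F'$ for $cF'\le F\le KF'$. The margin $\gamma$ is always sufficiently small.

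### 3.4 Fixed Point Analysis

For constant $\eta$, we rescale by setting
$$A=\beta\sqrt\eta\,a,\qquad P=\frac{w^2}{\eta},\qquad M=\frac{\gamma z}{\beta\sqrt\eta},\qquad\epsilon=\beta\eta^{3/2},\qquad\delta=\frac{\gamma^2}{\beta^2}.$$
Then $X=AM$ and $Y^2=A^2P$, and $s=A^2g/Y=:S(A,P,M)$ is analytic. With $G=Xp-Yg=AMp-sP$, the system becomes
$$A^+=A\left(1+\frac{\epsilon G}{A}\right)^2,\qquad P^+=(1-s)^2P,\qquad M^+=M+\delta Ap. \tag{3}$$
The *frozen system* is (3) with $\delta=0$. A point with $G=0$ and $s=2$ is a fixed point of the frozen system, at which $w$ flips sign at every step. Neither equation involves $\eta$.

These points have a convenient parametrization. For $r\in(0,1)$, let $Y>0$ be the minimizer of $Y\mapsto L(rY,Y)$, and let $X=rY$. At this point define
$$\mathsf L(r)=L,\qquad \mathsf A(r)=\sqrt{\frac{2Y}{g}},\qquad\mathsf P(r)=\frac{Y^2}{\mathsf A^2},\qquad\mathsf M(r)=\frac X{\mathsf A},\qquad\alpha(r)=1-\frac{Yg_Y}{g}.$$
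Let $(0,r_*)$ be the maximal initial interval on which $\alpha>0$, and let $\ell_*=\lim_{r\uparrow r_*}\mathsf L(r)$.

**Claim 3.1.** *We have $r_*>0$ and $\ell_*<1$. On $(0,r_*)$, the function $\mathsf L$ decreases strictly from $2\log 2$, and $\mathsf M$ increases from $0$ with $\mathsf M'>0$. On any compact subinterval, for all small $\epsilon$, the frozen system with $M=\mathsf M(r)$ has a Jacobian of spectral radius less than $1$ at $(\mathsf A(r),\mathsf P(r))$.*

The proof is in Appendix B.1. Finally, define
$$\tau(r)=\int_0^r\frac{\mathsf M'(r')}{\mathsf A(r')\,p(r')}\,dr'.$$

## 4 Analysis of Gradient Descent Dynamics

We first hold the learning rate constant, then lower it partway through training, and finally consider arbitrary schedules.

### 4.1 Constant Learning Rate

During Progressive Sharpening, $s$ passes through $1$. If a step lands exactly on $s=1$, then $w$ vanishes forever and there is no oscillation. We therefore exclude a small set of initializations.

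**Theorem 4.1** (Edge of Stability at Positive Margin). *For every sufficiently small $\nu>0$ there are $\eta_0,\gamma_0>0$ with the following property. For each $\gamma\le\gamma_0$ and $\eta\le\eta_0$, there is a set $\mathcal E\subset I$ of Lebesgue measure at most $\gamma$ such that, for $a_0\notin\mathcal E$,*
$$|\eta\lambda_t-2|\le K\nu\quad\text{and}\quad\left|\frac{w_{t+1}}{w_t}+1\right|\le K\nu\qquad\text{whenever}\qquad\frac K{\eta\gamma}\le t\le\frac{\nu^2}{4\gamma^2}.$$

From now on we fix a sufficiently small $\nu$ and the corresponding $\eta_0$. We call $a_0$ *typical* for $(\eta,\gamma)$ if $a_0\notin\mathcal E$.

**Corollary 4.1.1.** *For each $\ell$ there is $c_\ell>0$ such that $T_\ell\ge c_\ell\gamma^{-2}$ for every constant rate $\eta\le\eta_0$ and every typical $a_0$. The rate may depend on $\gamma$.*

For a fixed rate, we can find the leading constant.

**Theorem 4.2** (The Learning Rate Cancels). *For each $\bar r<r_*$ there is $\eta_1>0$ such that the following holds for every fixed $\eta\le\eta_1$ and $r\in(0,\bar r]$. As $\gamma\to0$, uniformly over typical $a_0$, the iterate at $t=\lfloor\tau(r)/\gamma^2\rfloor$ satisfies*
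$$L_t\to\mathsf L(r),\qquad X_t/|Y_t|\to r .$$
*Moreover, $\gamma^2\,T_{\mathsf L(r)}\to\tau(r)$.*

Since $r<1$, one of the two datapoints is misclassified all along this curve. A rough numerical evaluation gives $\ell_*\approx0.81$, and $\tau\approx0.23$ at loss $1$. These two values are not used in any proof.

The cancellation has a simple cause. The update of $z$ contributes $\gamma^2\eta a^2p$ to $X$, and the Edge of Stability pins $\eta a^2$. The proofs are in Appendices B.2 and B.3.

### 4.2 Lowering the Learning Rate

After about $\gamma^{-3/2}$ steps at a constant rate, the loss is still at least $2\log2-o(1)$. Nevertheless, the weights have changed in a way that a smaller rate can exploit.

**Theorem 4.3** (Speedup from a Cut). *Fix $\ell$ and $\eta\le\eta_0$, and let $a_0$ be typical. Use rate $\eta$ for $t<t_{\rm cut}$.*

*(a) If $t_{\rm cut}=\lceil\gamma^{-3/2}\sqrt{\log(1/\gamma)}\rceil$ and $\eta_t=\gamma$ afterwards, then $T_\ell\le K\gamma^{-3/2}\sqrt{\log(1/\gamma)}$.*

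*(b) If $t_{\rm cut}=\lceil\gamma^{-3/2}\rceil$ and $\eta_t=\|q_t\|^{-4}$ afterwards, then $T_\ell\le K\gamma^{-3/2}$.*

*Both runs are $K$-tame. Here $K$ may also depend on $\ell$ and $\eta$.*

By Corollary 4.1.1, each of the two rates in (a) typically needs $\Omega(\gamma^{-2})$ steps when used alone. The proof is in Appendix B.4.

### 4.3 Arbitrary Schedules

The last theorem shows that the speedup requires leaving the stable class, and that its exponent is the best possible for tame runs.

**Theorem 4.4** (Lower Bounds). *Fix $\ell$ and let $a_0\in I$ be arbitrary.*

*(a) Every $\kappa$-stable run has $T_\ell\ge c\gamma^{-2}$.*

*(b) Every $B$-tame run has $T_\ell\ge c\gamma^{-3/2}$.*

*Here $c$ may also depend on $\ell$ and on $\kappa$ or $B$.*

The proof is in Appendix B.5.

## 5 Difference Between Stable and Oscillating Training

**Gradient Flow.** The flow conserves $a-w^2-z^2$, so $a\ge cz^2$. While $L\ge\ell$ we have $p\ge1-e^{-\ell/2}$, and hence $\dot z\ge c_\ell\gamma z^2$. The gradient flow of a nonnegative loss cannot blow up, so it reaches loss $\ell$ in time $O(1/\gamma)$. This suggests $O(1/(\eta\gamma))$ steps for gradient descent. Corollary 4.1.1 shows that the prediction fails once $\eta\gg\gamma$.

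**Balance of the Layers.** A stable run conserves the same quantity up to a constant, so $a\approx z^2$. Reaching $X\asymp1$ then requires $a\asymp\gamma^{-2/3}$, where stability forces a rate of $O(\gamma^{4/3})$. At the Edge of Stability, the oscillation keeps $a$ bounded while $z$ grows linearly in $t$.

**Source of the Exponent.** After $n$ oscillating steps, $z\asymp\gamma n$. It then suffices to raise $a$ to order $(\gamma^2n)^{-1}$, which takes about $(\gamma^2n)^{-3}$ steps at the lower rate. The two stages have equal length when $n=\gamma^{-3/2}$.

## 6 Conclusion and Future Directions

In the two-datapoint rank-1 model, the Edge of Stability makes the training curve insensitive to a constant learning rate. It also unbalances the layers, and a later cut turns this imbalance into a polynomial speedup.

Our results have three limits. First, the threshold $\eta_0$ is not explicit, and we do not claim that it covers the range $[0.1,0.2]$ in the experiments of Kapoor & Ge. Second, for a constant rate and a target loss at or below $\ell_*$, we prove only the lower bound. Third, Theorem 4.4 does not cover unbounded learning rates or unbounded loss spikes. The main open problem is whether a gap between constant and decaying rates persists for general separable datasets.

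## A Use of Large Language Models

This paper, including its proofs, was written by a language model. No simulations were run, and no proof relies on computer calculation.

## B Model Analysis

### B.1 Fixed Points and Sharpness

*Proof of Claim 3.1.* For $|r|<1$, the function $Y\mapsto L(rY,Y)$ is coercive, has positive second derivative, and has slope $-r$ at $0$. So its minimizer is smooth in $r$, vanishes at $r=0$, and is positive for $r>0$. The slope at $Y\neq0$ equals $-G/Y$, so $G=0$ at the minimizer. The definition of $\mathsf A$ gives $s=2$. Also $\mathsf L'=-Yp<0$, and $\mathsf L\to2\log 2$ and $\mathsf M\to0$ as $r\to0$.

Write $k=\cosh X$. Since $g_Y=(1+k\cosh Y)/D^2>0$, we have $\alpha<1$. Moreover, $\alpha>0$ exactly when
$$\sinh Y\cosh Y-Y-k(Y\cosh Y-\sinh Y)>0 .$$
The left side vanishes at $Y=0$ and has $Y$-derivative $\sinh Y\,(2\sinh Y-kY)$. Hence $\alpha>0$ whenever $k\le2$, and so $r_*>0$.

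If $r_*=1$, then $\ell_*\le\inf_YL(Y,Y)=\log2<1$. Otherwise some $r<r_*$ has $\cosh X=2$, that is, $X=1.316\ldots$. The equation $G=0$ reads
$$Y\tanh Y=X\left(1+\frac{e^{-X}}{\cosh Y}\right).$$
If $\cosh Y\ge3$, the left side exceeds $1.6$ and the right side is below $1.5$. So $\cosh Y<3$, and $\ell_*<\log10-X<1$.

In the coordinates $(\log A,\frac12\log P)$, the frozen Jacobian at the fixed point is
$$J=\begin{pmatrix}1-2\epsilon Q/A&-2\epsilon Yg\,\omega/A\\ 2\omega&1-2\alpha\end{pmatrix},$$
where $\omega=1+(Xg_X+Yg_Y)/g$ and $Q=X^2L_{XX}+2XYL_{XY}+Y^2L_{YY}>0$. Here we used $p_Y=-g_X$, which gives $YG_Y=-Yg\omega$, and the identity $XG_X+YG_Y=G-Q$. Therefore
$$\det(I_2-J)=\frac{4\epsilon}{A}\left(Q\alpha+Yg\omega^2\right)>0\qquad\text{on }(0,r_*).$$
For small $\epsilon$, the eigenvalues are real and close to $1$ and to $1-2\alpha\in(-1,1)$. The sign of the determinant forces the first to be less than $1$.

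Finally, suppose $\mathsf M'(r)=0$. Differentiating the fixed point equation and inverting $I_2-J$ gives $\mathsf P'(r)=0$. This contradicts $\mathsf M^2=r^2\mathsf P$. Since $\mathsf M$ is positive and tends to $0$ as $r\to 0$, we get $\mathsf M'>0$. $\square$

**Lemma B.1** (Sharpness). *If $|X|,|Y|\le K$ and $a\ge c$, then $\lambda=\beta^2a^2g_Y+O(\gamma a^2+\sqrt a)$.*

*Proof.* The $vv$ block of the Hessian is $\beta^2a^2g_Y\,e_1e_1^T+O(\gamma a^2)$. Since $|v^T\mathbf x_i|=O(1/a)$, the gradients of $f(\mathbf x_i)$ in $q$ and $u$ have norm $O(a^{-1/2})$. Its gradient in $v$ has norm $a$, and its Hessian has norm $O(\sqrt a)$. So all other blocks are $O(\sqrt a)$, and Weyl's inequality applies. $\square$

### B.2 Proof of Theorem 4.1

We choose constants in the following order: $\nu$ is small, $\eta_0$ is small given $\nu$, and $\gamma$ is small given both. The constants $c,K$ do not depend on $\nu$. The symbol $o(1)$ refers to $\gamma\to0$ and is uniform in $\eta$ and $a_0$.

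We state four lemmas, one for each phase of the trajectory. We then deduce the theorem and prove the lemmas.

**Lemma B.2** (Relaxation). *For $t\le c/(\eta\gamma)$ we have $a_t\asymp1$, $z_t\asymp1$ and $e^{-K\eta t}\le w_t/w_0\le e^{-c\eta t}$. At time $t_1=\lceil\gamma^{-1/2}/\eta\rceil$ we have $\partial a/\partial a_0\asymp1$ and $|\partial z/\partial a_0|\le K\sqrt\gamma$.*

The other three lemmas assume $\eta\ge\gamma$. Put
$$\mu=\sqrt{\delta/\epsilon}\in[\gamma,2\gamma^{1/4}],\qquad N=\frac1{\epsilon\mu}\ge\frac1\gamma .$$

**Lemma B.3** (Progressive Sharpening). *There are absolute constants $2<A_-<A_+$ and a set $\mathcal E$ of measure at most $\gamma$ such that each $a_0\notin\mathcal E$ has a time $t_2\le K/(\eta\gamma)$ with the following properties. On $[t_1,t_2]$, $A$ increases and $P\le K\gamma M$. At $t_2$, we have $A\in[A_-,A_+]$, $M\asymp\mu$ and $P>\gamma M$.*

**Lemma B.4** (Return to the Threshold). *For $a_0\notin\mathcal E$ there is $t_3\le K/(\eta\gamma)$ such that $2\le A\le A_++1$, $P\le K$ and $M\asymp\mu$ on $[t_2,t_3]$. At $t_3$, we have $A<2+\nu$ and $P\asymp\nu$.*

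**Lemma B.5** (Confinement). *For $a_0\notin\mathcal E$ and $t\ge t_3$, as long as $M\le\nu^2$,*
$$|A-2|\le K\nu,\qquad Me^{-1/(\epsilon M)}\le P\le K\nu .$$

*Proof of Theorem 4.1 and Corollary 4.1.1.* If $\eta<\gamma$, take $\mathcal E=\emptyset$. The time window in the theorem is then empty. Lemma B.2 gives $X=O(\gamma)$ for $c/\gamma^2$ steps, so the corollary follows from (1).

Now let $\eta\ge\gamma$. Up to time $t_3$ we have $X=o(1)$. Afterwards Lemma B.5 gives $M_t\le K\mu+3\delta t$, which stays below $\nu^2$ for $t\le\nu^2/(4\gamma^2)$. In this range $s=2+O(\nu)$, and Lemma B.1 gives
$$\eta\lambda=A^2g_Y+O(\gamma+\eta^{3/4})=2+O(\nu).$$
This proves the theorem. In the same range $X_t\le o(1)+9\delta t$, so (1) gives the corollary. $\square$

*Proof of Lemma B.2.* Let $b_0=\min I-w_0^2>0$, and consider the box
$$b_0/2\le a\le\max I+b_0,\qquad |w|\le|w_0|,\qquad z_0\le z\le z_0+1 .$$
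In the box, $s\asymp\eta$ and $\Delta z\asymp\eta\gamma$. This gives the bounds on $w_t$, and hence $\sum_t\eta|w_t|\le K$. The quantity $U=a-w^2$ satisfies
$$\Delta U=2\eta Xp+\eta^2(ah^2-\beta^2a^2g^2).$$
This expression and its gradient in $(a,w,z)$ are both $O(\eta\gamma+\eta^2|w|)$. So $|U_t-U_0|\le K(\eta\gamma t+\eta)$, and by induction the orbit stays in the box for $t\le c/(\eta\gamma)$.

The Jacobian of (2) is
$$\mathrm{diag}(1,\,1-\eta\beta^2a^2g_Y,\,1)+O(\eta|w|+\eta\gamma).$$
The errors have bounded sum, so the derivative of the orbit with respect to $a_0$ stays bounded. Summing the derivatives of $\Delta z$ and $\Delta U$ up to $t_1$ gives $\partial z/\partial a_0=O(\sqrt\gamma)$ and $\partial U/\partial a_0=1+O(\sqrt\gamma+\eta)$. Since $w_{t_1}=o(1)$, the claim about $\partial a/\partial a_0$ follows. $\square$

The next proof balances the early contraction of $w$ against its later expansion. This is the entry–exit calculation used for delayed bifurcations (see Baesens, 1991). The additional difficulty here is that the multiplier $1-s$ passes through zero.

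*Proof of Lemma B.3.* Call a state *silent* if $P\le\gamma M$ and $A\le A_+$, where the absolute constant $A_+$ is defined in Step 3. At time $t_1$ we have
$$A\asymp\sqrt\eta,\qquad M^2\asymp\mu^2A,\qquad e^{-K/\sqrt\gamma}\le P\le e^{-c/\sqrt\gamma},$$
so the state is silent. Let $t_2$ be the first later time at which it is not.

**Step 1: silent motion.** At a silent state with $M^2\asymp\mu^2A$, we have $X=O(\gamma^{1/4})$, $Y=o(1)$ and $G=(1+o(1))AM$. Hence
$$\Delta A=(2+o(1))\epsilon AM,\qquad \Delta(M^2)=(2+o(1))\delta AM .$$
Summing gives $M_t^2-M_{t_1}^2=(1+o(1))\mu^2(A_t-A_{t_1})$. So $M^2\asymp\mu^2A$ persists by induction, and
$$\Delta A=\frac{2+o(1)}{N}\,A\sqrt{A+O(\sqrt\eta)}\asymp\frac{A^{3/2}}N,\qquad\Delta\log M\asymp\Delta\log A. \tag{4}$$
In particular, $t_2-t_1\le KNA_{t_1}^{-1/2}\le K/(\eta\gamma)$.

**Step 2: the exceptional set.** Let bars denote the orbit obtained by setting $P=0$ at time $t_1$. Step 1 applies to this orbit too. Define
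$$\mathcal E=\{a_0\in I:\ \bar A_t\le1.9\text{ and }|1-\bar s_t|\le\gamma^4\text{ for some }t\ge t_1\}.$$
Let $(\xi,\zeta)$ be the derivative of $(\log\bar A,\log\bar M)$ with respect to $a_0$. While $\bar A\le1.9$, differentiating (3) gives
$$\xi^+=\xi+\vartheta_1\big(\zeta-\chi(\xi+\zeta)\big),\qquad\zeta^+=\zeta+\vartheta_2\big(\xi-\zeta-\chi(\xi+\zeta)\big),$$
where, evaluated on the barred orbit,
$$\vartheta_1=\frac{2\epsilon Mp}{1+\epsilon Mp},\qquad\vartheta_2=\frac{\delta Ap}{M+\delta Ap},\qquad\chi=\frac{Xe^X}{1+e^X}=O(\gamma^{1/4}).$$
By (4), $\vartheta_1\asymp\vartheta_2\asymp\Delta\log\bar A=o(1)$ and $\sum\vartheta_1\le K\log(1/\gamma)$.

By Lemma B.2, the vector $(\xi,\zeta)$ starts in the cone $-\gamma^{1/5}\xi\le\zeta\le\xi$, with $\xi\ge c$. Substitution shows that both boundary rays map into the cone, so the cone is invariant. Inside it, $\xi^+\ge(1-2\gamma^{1/5}\vartheta_1)\xi$. Therefore $\xi\ge c$ throughout.

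It follows that for each $t$, the set $\{a_0:\bar A_t\le1.9\}$ is an interval. On this interval $\bar s=\bar A^2/(1+\cosh\bar X)$ satisfies
$$\partial_{a_0}\log\bar s=2\xi-\bar X\tanh(\bar X/2)(\xi+\zeta)\ge c .$$
So each $t$ contributes measure at most $K\gamma^4$ to $\mathcal E$. At most $K\gamma^{-2}$ values of $t$ are relevant, and thus $|\mathcal E|\le\gamma$.

We also compare the two orbits while $\bar A\le1.9$. As long as $A<2$, $P$ does not increase. In the coordinates $(\log A,\log M)$, the true update differs from the barred update by $O(P)$. Near the barred orbit, the barred update has Lipschitz constant at most $1+K\vartheta_1$. By induction, the orbits stay within $\gamma^{-K}e^{-c/\sqrt\gamma}$ of each other. Hence, for $a_0\notin\mathcal E$,
$$|1-s_t|\ge\tfrac12|1-\bar s_t|\qquad\text{while }\bar A_t\le1.9. \tag{5}$$

**Step 3: the overshoot.** Define
$$\Psi(A)=\int_0^Ax^{-3/2}\log\left|1-\tfrac{x^2}2\right|dx .$$
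Integration by parts gives $\int_0^\infty x^{-3/2}\log(1+x)\,dx=2\pi$ and $\int_0^\infty x^{-3/2}\log|1-x|\,dx=0$. So $\Psi(\infty)=2^{3/4}\pi>0$. Also, $\Psi$ is negative on $(0,2]$ and increasing on $[2,\infty)$. Fix $2<A_-<A_+$ with $\Psi(A_-)<0<\Psi(A_+)$, and let $\iota=\frac13\min\{|\Psi(A_-)|,\Psi(A_+)\}$. We claim that
$$\left|\frac1N\log\frac{P_t}{P_{t_1}}-\Psi(A_t)\right|\le\iota\qquad(t_1\le t\le t_2). \tag{6}$$

The first term equals $\frac2N\sum_{j=t_1}^{t-1}\log|1-s_j|$. Fix a small $\varrho>0$ and split the sum into three parts.

- For steps with $A\le\varrho$, we have $|\log(1-s)|\le A^2$. By (4), they contribute $O(\varrho^{3/2})$.
- There are $O(\varrho N)$ steps with $|A-\sqrt2|\le\varrho$, and $\bar s$ increases by at least $c/N$ at each. The nearest step on either side of $\bar s=1$ has $|1-\bar s|\ge\gamma^4$, and the $j$-th step beyond it has $|1-\bar s|\ge cj/N$. By (5), these steps contribute $O(\varrho\log(1/\varrho))+O(N^{-1}\log(1/\gamma))$.
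- On the remaining steps, $s=A^2/2+o(1)$. By (4), they form a Riemann sum for the corresponding part of $\Psi$, with error $o(1)+O_\varrho(\sqrt\eta)$.

The omitted parts of the integral also vanish as $\varrho\to0$. Choosing $\varrho$, then $\eta_0$, then $\gamma$ small proves (6).

Now $\log(P_{t_2}/P_{t_1})\le K/\sqrt\gamma=o(N)$, so (6) gives $A_{t_2}\le A_+$. Silence must therefore end because $P_{t_2}>\gamma M_{t_2}$. Since $M$ increases, $P$ grew on the last step, which forces $s>2$ there and hence $A_{t_2}>2$. Finally, $P_{t_2}>P_{t_1}$, so (6) gives $A_{t_2}\ge A_-$. $\square$

For the last two lemmas, put $\hat A=A_++1$. We work in the region $1\le A\le\hat A$, $P\le\hat A^2$, $M\le\nu^2$. The bound on $P$ is preserved because (2) gives $P^+\le\max(P,A^2)$. At $M=0$ we have $S=A^2\tanh(Y/2)/Y$, whose $P$-derivative is strictly negative, including at $P=0$. By compactness, $-K\le S_P\le-c$ throughout the region. Hence
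$$\frac{A^2}2-K(P+M^2)\le s\le\frac{A^2}2-cP. \tag{7}$$
We will use the following consequence of $P^+=(s-1)^2P$ twice.

$(*)$ If $0<s-1\le1+K_1\nu-cP$ and $\Pi=2K_1\nu/c$, then $P^+\le\max(P,2\Pi)$. If in addition $P\ge\Pi$, then $P^+\le(1-K_1\nu)P$.

*Proof of Lemma B.4.* Let $t_3$ be the first time after $t_2$ with $A<2+\nu$. We argue under the provisional bounds $A\le\hat A$ and $M\le\gamma^{1/5}$, which the argument will improve.

We first show that $s\ge1+\hat A^{-2}$ up to $t_3$. This holds at $t_2$ by (7). For the inductive step, let $\tilde s=S(A,P^+,M)$, so that $s^+=\tilde s+O(\epsilon+\delta)$. There are three cases.

- If $s\ge2$, replacing $P$ by $P^+$ multiplies $|Y|$ by $s-1\ge1$. Since $g$ increases in $Y$, we get $(s-1)\tilde s\ge s$. So $\tilde s\ge1+2\hat A^{-2}$.
- If $3/2\le s<2$, then $P^+\le P$, so $\tilde s\ge3/2$.
- If $s<3/2$, then $P\ge c$ by (7), and $P^+\le P/4$. So $\tilde s\ge s+c$.

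In each case the bound survives the error $O(\epsilon+\delta)$.

By (7), there is $c'>0$ such that $s\ge2+\nu$ whenever $A\ge2+\nu$ and $P\le c'\nu$. Since $P_{t_2}\ge\gamma^3$, the variable $P$ exceeds $c'\nu$ within $O_\nu(\log(1/\gamma))$ steps. During this geometric growth, $A$ rises by at most $O_\nu(\gamma^{1/5}\log(1/\gamma))=o(1)$ and falls by at most $K\epsilon\sum P\le K\epsilon$.

From then until $t_3$, we have $P\ge\hat A^{-4}c'\nu$. So $G\le-c\nu$ and $\Delta A\le-c\epsilon\nu$. Thus
$$t_3-t_2=O_\nu\big(\log(1/\gamma)+1/\epsilon\big)\le\frac1{\eta\gamma}.$$
Over this time $M$ increases by $O_\nu(\delta\log(1/\gamma)+\mu^2)=o(\mu)$. This confirms the provisional bounds.

Finally, $|\Delta A|\le K\epsilon$. So $A_{t_3}\ge2$, and the last $\lfloor c\nu/\epsilon\rfloor$ steps before $t_3$ have $A\le2+2\nu$. On these steps $(*)$ applies with $K_1=5$. For small $\epsilon$ it gives $P_{t_3}\le K\nu$. $\square$

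*Proof of Lemma B.5.* We argue up to the first exit of $(A,P)$ from a fixed neighborhood of $(2,0)$ in which $1.9\le A,s\le2.1$ and $p\ge0.9$. The bounds we obtain show that no exit occurs.

Put $R=P/M$, so that $G=M(Ap-sR)$. Then
$$-K\epsilon P\le\Delta A\le5\epsilon M,\qquad\Delta A\ge\epsilon M\ \text{ if }R\le\tfrac12,\qquad\Delta A\le0\ \text{ if }R\ge2. \tag{8}$$
Since $M\ge c\mu$, we have $\Delta\log M\le K\delta/M\le K\epsilon M$. In particular, $R^+/R\in[\frac12,2]$.

**Lower bound on $A$.** On a time interval where $A\le2-\nu$, (7) shows that each step multiplies $P$ by at most $1-\nu$. By (8), $A$ loses at most $K\epsilon/\nu$ on such an interval. So $A\ge2-2\nu$ always. Together with (7), this shows that whenever $R\le4$,
$$\Delta\log R\ge-K\nu,\qquad\text{and}\qquad\Delta\log R\ge\nu\ \text{ if }A\ge2+\nu. \tag{9}$$

**Intervals with $R\le\frac12$.** Consider a maximal such interval, starting at time $j$. Since $R_{t_3}$ is large, we have $j>t_3$, $R_j\ge\frac14$ and $R_j<R_{j-1}\le1$. By (9), $A_{j-1}<2+\nu$, so $A_j\le2+2\nu$.

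On the interval, $\Delta A\ge\epsilon M\ge c\,\Delta\log M$, so $M\le KM_j$. At most $4\nu/(\epsilon M_j)$ of its steps have $A<2+\nu$. By (9),
$$\log R\ge-\frac{K\nu^2}{\epsilon M_j}\ge-\frac1{\epsilon M},$$
which is the claimed lower bound on $P$. Every other step raises $\log R$ by at least $\nu$, so the interval has length at most $K\nu/(\epsilon M_j)$. By (8), $A\le2+K\nu$ on the interval and at the step after it.

**Upper bounds.** Consider a maximal interval on which $A\ge2+\nu$. It starts with $A\le2+2\nu$. By (9) and $R^+\ge R/2$, its times with $R\le\frac12$ form an initial segment, which we have just treated. After at most $K/\nu$ further steps, $R\ge2$ holds and persists, so $A$ stops increasing. Hence $A\le2+K\nu$ always. Now (7) and $(*)$ give $P\le K\nu$. $\square$

### B.3 Proof of Theorem 4.2

The theorem rests on the following property of the frozen system.

**Lemma B.6.** *Let $0<M\le\nu^2$. Suppose an orbit of the frozen system, indexed by all $t\in\mathbb Z$, satisfies $|A-2|\le K\nu$, $P\le K\nu$ and $\inf_tP_t>0$. Then it is constant and equal to $(\mathsf A(r),\mathsf P(r))$, where $r<r_*$ and $\mathsf M(r)=M$.*

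*Proof of Theorem 4.2.* By Claim 3.1, we may write the fixed point as a function $\Phi(M)$. Fix $\bar r<\tilde r<r_*$ with $\mathsf M(\tilde r)>\nu^2$, and fix $0<M_-<\nu^2/2$. We claim that, uniformly over typical $a_0$,
$$\sup\big\{|(A_t,P_t)-\Phi(M_t)|:\ M_-\le M_t\le\mathsf M(\tilde r)\big\}\to0\qquad\text{as }\gamma\to0. \tag{10}$$

First take any sequence of margins tending to $0$, typical initializations, and times at which $M_t\to M\in[M_-,\nu^2/2]$. Shift each orbit so that the chosen time becomes $0$. Since $M_{t_3}\to0$ and $\Delta M=O(\delta)$, Lemma B.5 applies on windows whose lengths tend to infinity in both directions. A diagonal subsequence converges to a two-sided orbit of the frozen system with $\epsilon=\eta^{3/2}$ and $P\ge Me^{-1/(\epsilon M)}$. By Lemma B.6, this orbit is $\Phi(M)$. This proves (10) for $M_t\le\nu^2/2$.

For the range $[\nu^2/4,\mathsf M(\tilde r)]$, choose $\eta_1\le\eta_0$ so that the stability statement in Claim 3.1 applies. By compactness, there are $n$ and $\varrho>0$ such that $n$ frozen steps at least halve the distance to $\Phi(M)$ from any point within distance $\varrho$. The true system differs from the frozen one by $O(\gamma^2)$ over $n$ steps. Thus the distance stays $o(1)$, and (10) follows.

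By (10), when $M_t=\mathsf M(r)$ we have $\Delta M=\gamma^2(\mathsf A(r)p(r)+o(1))$. By Lemma B.5, the time to reach $M_-$ is at most $t_3+M_-/\delta+1$. Summing the increments and then letting $M_-\to0$ shows that $M$ reaches $\mathsf M(r)$ at time $(\tau(r)+o(1))/\gamma^2$. Together with (10), this gives the first two limits.

Before $M$ reaches $M_-$, (1) gives $L\ge2\log2-3M_--o(1)$. Afterwards the loss follows the strictly decreasing function $\mathsf L$ uniformly. This gives the limit of the hitting time. $\square$

We prove the lemma with an energy of Lotka–Volterra type, corrected by a small cross term as is standard for damped oscillators.

*Proof of Lemma B.6.* All functions below are smooth in $(A,P,M,\epsilon)$ near the base point $(2,0,0,0)$, and all bounds are uniform near that point. At the base point, $S_A=2$ and $S_P=-2/3$. We may therefore use $\sigma=s-2$ and $P$ as coordinates. Then $P^+=(1+\sigma)^2P$ and
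$$\Delta\sigma=\big[S(A,P^+,M)-S(A,P,M)\big]+\big[S(A^+,P^+,M)-S(A,P^+,M)\big].$$
The first bracket is $\sigma P$ times a factor close to $-4/3$. The second is $\epsilon F(\sigma,P)$, where $F=\Gamma\cdot(AMp-sP)$ and $\Gamma$ is smooth and close to $4$.

We have $F(\sigma,0)=M\tilde k(\sigma)$, with $\tilde k$ smooth and close to $8$. Put $k(\sigma)=\tilde k(\sigma)/\tilde k(0)$ and $F_0(P)=F(0,P)$. Then $k$ is close to $1$ and $F_0'$ is close to $-8$. The function $F-kF_0$ vanishes on both $\{\sigma=0\}$ and $\{P=0\}$, so it is $O(|\sigma|P)$. Writing $\varphi=\epsilon F_0(P)$, we obtain
$$\Delta\sigma=k(\sigma)\varphi-b\,\sigma P,$$
where $b$ depends on the state and lies in $[1,2]$.

Define $E(\sigma)$ and $V(P)$ by $E'=2\log(1+\sigma)/k(\sigma)$ and $V'=-F_0(P)/P$. Note that $\sigma E'\ge\sigma^2$. Taylor's formula, applied in the variable $\log P$ for $V$, gives
$$\Delta E\le2\varphi\log(1+\sigma)-\sigma^2P+K(\varphi^2+\sigma^2P^2),$$
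$$\epsilon\,\Delta V\le-2\varphi\log(1+\sigma)+K\epsilon\sigma^2P .$$
Also $|\Delta\varphi|\le K\epsilon|\sigma|P$ and $|\sigma^+|\le K(|\sigma|+|\varphi|)$. Young's inequality then gives
$$\Delta(\sigma\varphi)=\varphi\,\Delta\sigma+\sigma^+\Delta\varphi\ge\tfrac12\varphi^2-K(P+\epsilon)\sigma^2P .$$
Fix one value of $K$ for these three displays, and let $H=E+\epsilon V-(2K+2)\sigma\varphi$. For small $\nu$ and $\epsilon$,
$$\Delta H\le-\tfrac12\sigma^2P-\varphi^2 .$$

Along the given orbit, $H$ is bounded and $P$ is bounded away from $0$. So $\sigma\to0$ and $F_0(P)\to0$ as $t\to\pm\infty$. Since $F_0$ is strictly monotone, the two limit points coincide. Hence $H$ is constant, and the orbit is a fixed point with $s=2$ and $G=0$.

At this point $r:=X/|Y|=|g|/p=O(\sqrt\nu)$, so $r<r_*$. The equation $G=0$ says that $|Y|$ is the minimizer from Section 3.4, and $s=2$ says that $A=\mathsf A(r)$. $\square$

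### B.4 Proof of Theorem 4.3

Constants may now depend on $\ell$ and $\eta$. We have $t_3=O(1/\gamma)$ and $M_{t_3}=O(\gamma)$. By Lemma B.5, $\Delta M\asymp\gamma^2$ from $t_3$ until the cut. So at time $t_{\rm cut}$,
$$\hat m:=\gamma z_{t_{\rm cut}}\asymp\gamma^2t_{\rm cut},\qquad a\ge3,\qquad|w|\le1,\qquad|Y|\le1 .$$
Choose $X_\ell$ so that $L\le\ell$ whenever $X\ge X_\ell$ and $|Y|\le1$. Put $W=a-2w^2$. We show that the conditions
$$W\ge1,\qquad|w|\le1,\qquad|Y|\le1 \tag{11}$$
are preserved by every step with $t_{\rm cut}\le t\le\gamma^{-7/4}$ and $X<X_\ell$, up to the first time $X\ge X_\ell$.

At such a step, $1\le a\le X_\ell/\hat m$. Also $\eta_ta^2\le1$. In (b) this holds by definition, and in (a) it holds because $\gamma/\hat m^2\to0$. Therefore $c\eta_t\le s\le\frac12$, so $|w|$ decreases.

Next, $\Delta z\le\gamma$, so $\gamma z=o(1)$ throughout. Since $-1\le\eta_th\le\eta_t\gamma z$,
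$$|Y^+|\le|Y|(1-c\eta_t)(1+\eta_t\gamma z)^2\le|Y| .$$
Finally, $\eta_tYg=sw^2$, so
$$\Delta W\ge2\eta_tXp-2sw^2+2(2-s)sw^2\ge c\,\eta_t\,a\,\hat m. \tag{12}$$
Thus (11) is preserved.

While $X<X_\ell$, we have $W\le a\le X_\ell/\hat m$ and $a\le3W$. We now bound how long this can last.

- In (a), (12) gives $W^+\ge(1+c\gamma\hat m)W$. So $X$ reaches $X_\ell$ within $K\log(1/\gamma)/(\gamma\hat m)\le K\gamma^{-3/2}\sqrt{\log(1/\gamma)}$ steps.
- In (b), (12) gives $\Delta(W^2)\ge c\hat m$. So $X$ reaches $X_\ell$ within $K\hat m^{-3}\le K\gamma^{-3/2}$ steps.

In both cases this happens before time $\gamma^{-7/4}$, and at that moment $L\le\ell$.

At all earlier times, Lemmas B.2–B.5 and (11) show that $X$, $Y$ and $\eta_ta^2$ are bounded and that $a\ge c$. By Lemma B.1, the run is $K$-tame. $\square$

### B.5 Proof of Theorem 4.4

Constants may now depend on $\ell$, $B$ and $\kappa$. Let $t^*$ be the first time that $X\ge2\log2-\ell$. By (1), $t^*\le T_\ell$. We may assume $t^*\le\gamma^{-2}$, since otherwise both bounds hold.

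**Part (b).** For $t<t^*$ we have $0\le X<2$, and (1) gives $|Y|\le B+2$. So $g_Y\ge c$. The sharpness is at least $\partial_w^2L=\beta^2a^2g_Y$. Together with $\eta_t\le1$, this gives
$$\eta_ta^2\le K,\qquad\eta_ta\le K. \tag{13}$$
By (2), $\Delta z\le K\gamma$ and $|w^+|\le\max(|w|,\eta_ta)$. So for $t\le t^*$ we have $z_t\le K(1+\gamma t)$, $|w_t|\le K$ and $|h|\le K$.

We now bound the growth of $a$. If $h\ge0$, then $h\le\gamma z$, and
$$\Delta(a^2)\le K\eta_ta^2h\le K\gamma z .$$
If $h<0$, then $a$ can increase only when $\eta_t|h|>2$. Since $a|h|\le Yg\le K$, this forces $a\le K$, and hence $a^+\le K$. Combining the two cases gives $a_t^2\le K+K\gamma t\,z_t$. Therefore
$$X_t\le K\gamma(1+\gamma t)^2\qquad(t\le t^*).$$
Taking $t=t^*$ gives $t^*\ge c\gamma^{-3/2}$.

**Part (a).** By Lemma 1.1, the loss of a stable run does not increase. So the run is tame, and the estimates above apply. The same lemma gives
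$$\sum_{t<t^*}\eta_t\|\nabla L(\theta_t)\|^2\le\frac{2L_0}\kappa .$$
Since $q^T\nabla_qL=v^T\nabla_vL$, we have
$$\Delta\big(\|q\|^2-\|v\|^2\big)=\eta_t^2\big(\|\nabla_qL\|^2-\|\nabla_vL\|^2\big).$$
The component of $v$ orthogonal to the data is constant, $|w|\le K$, and $\eta_t\le1$. Hence $|a-z^2|\le K$ for $t\le t^*$.

By (13), $z^2\Delta z\le\gamma\eta_ta(a+K)\le K\gamma$. Since $z\ge z_0$ and $\Delta z\le K\gamma$, it follows that $\Delta(z^3)\le K\gamma$. Therefore
$$X_t\le K\gamma z_t^3\le K\gamma(1+\gamma t)\qquad(t\le t^*).$$
Taking $t=t^*$ gives $t^*\ge c\gamma^{-2}$. $\square$
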